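\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[margin=2cm]{geometry}
\usepackage[hidelinks]{hyperref}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\row}{row}
\newcommand{\e}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\ten}{\otimes}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title[Reusing a secret codebook in quantum soft covering]{Error Exponent and Threshold for Reusing a Secret Random Codebook in Quantum Soft Covering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For how long can a random codebook imitate a quantum source if the codebook is kept secret? We draw an i.i.d.\ codebook of blocklength $n$ and rate $R$ once, use it $\e^{n\kappa}$ times on a classical-quantum channel, and let an observer measure all the outputs jointly. For every non-constant channel with finite input alphabet and finite-dimensional output, and every $R>0$, we find the critical value of $\kappa$. For positive $\kappa$ below it, we determine the exact exponent with which the trace distance to the true source vanishes. Above it, the distance tends to one exponentially fast. The threshold and the exponent are single-letter formulas in the sandwiched R\'enyi divergences of the states that $\ell$ uses of one codeword produce. Each $\ell\geq2$ is the decisive order for some channel and rate. For the six-state qubit channel at rates at least $\log2$, we also show that an observer without quantum memory needs exponentially more uses.
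\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $x\mapsto\rho_x$ be a classical-quantum (c-q) channel with a finite input alphabet and a finite-dimensional output. Let $p_X$ be a prior with full support and $\rho=\sum_xp_X(x)\rho_x$. In soft covering one draws a codebook $\cC=(x(1),\dots,x(M))$ with independent entries from $p_X$ and imitates $\rho$ by
\[
\rho^{\cC}:=\frac1M\sum_{m=1}^M\rho_{x(m)} .
\]
The usual error $\frac12\E_\cC\|\rho^\cC-\rho\|_1$ describes an observer who knows the codebook and sees one output. For the $n$-fold channel at rate $R$, Cheng and Gao \cite{CG} showed that this error decays with exponent at least $\sE^*(R)=\max_{\alpha\in[1,2]}\frac{\alpha-1}{\alpha}(R-I^*_\alpha(X{:}B))$, where $I_\alpha^*$ is the sandwiched R\'enyi information. They also showed that it tends to one when $R<I(X{:}B)$. Cheng, Gao, Li and Qiu \cite{CGLQ} have since proved that both exponents of \cite{CG} for this ensemble are exact.

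A codebook, however, is drawn once and used many times, and it need not be published. If it is secret, a single use is perfect, because $\E_\cC\rho^\cC=\rho$. We ask \emph{how many uses it takes to expose the imitation}. Each use selects a fresh uniform index, so the error after $k$ uses is
\begin{equation}\label{eq:metric}
\varepsilon(M,k):=\frac12\Big\|\E_\cC\big[(\rho^\cC)^{\ten k}\big]-\rho^{\ten k}\Big\|_1 .
\end{equation}
We write $\varepsilon_n(R,\kappa)$ for this quantity when the channel is $x^n\mapsto\rho_{x_1}\ten\cdots\ten\rho_{x_n}$, the prior is $p_X^{\ten n}$, and $M=\lceil\e^{nR}\rceil$, $k=\lfloor\e^{n\kappa}\rfloor$. Throughout, $R,\kappa>0$ and the states $\rho_x$ are not all equal.

The single-use results and the triangle inequality give $\varepsilon_n\to0$ for $\kappa<\sE^*(R)$. The birthday bound does better: for $\kappa<R/2$, with high probability no index is repeated. Beyond that point many codewords are reused, and the issue is whether the noise conceals this. The answer involves the \emph{collision states} and their sandwiched R\'enyi divergences,
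\begin{equation}\label{eq:J}
\omega_\ell:=\sum_xp_X(x)\,\rho_x^{\ten\ell},\qquad J_\alpha(\ell):=D_\alpha^*\big(\omega_\ell\,\|\,\rho^{\ten\ell}\big).
\end{equation}
Define
\begin{align}
\kappa^*(R)&:=\min_{\ell\ge2}\kappa_\ell(R),&\kappa_\ell(R)&:=\frac1\ell\max_{\alpha\in[1,2]}\big\{\alpha(\ell-1)R-(\alpha-1)J_\alpha(\ell)\big\},\label{eq:kappa}\\
\sE(R,\kappa)&:=\inf_{\ell\ge2}\sE_\ell(R,\kappa),&\sE_\ell(R,\kappa)&:=\max_{\alpha\in[1,2]}\Big\{(\ell-1)R-\frac{\ell\kappa}{\alpha}-\frac{\alpha-1}{\alpha}J_\alpha(\ell)\Big\}.\label{eq:E}
\end{align}

First, we prove a dimension-free one-shot bound on \eqref{eq:metric} (Theorem~\ref{theo:oneshot}), together with converses that match it asymptotically (Theorems~\ref{theo:exponent} and~\ref{theo:sc}):
\begin{equation}\label{eq:main}
\begin{dcases}
\lim_{n\to\infty}-\tfrac1n\log\varepsilon_n(R,\kappa)=\sE(R,\kappa)>0,&0<\kappa<\kappa^*(R),\\
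\liminf_{n\to\infty}-\tfrac1n\log\big(1-\varepsilon_n(R,\kappa)\big)>0,&\kappa>\kappa^*(R).
\end{dcases}
\end{equation}
This holds at every rate $R>0$, on either side of the mutual information.

Second, we describe the threshold. It always satisfies $R/2\le\kappa^*(R)<R$. The birthday bound is tight exactly when $R$ is at most the mutual information between the two halves of $\omega_2$, and $\kappa^*(R)=R-\frac12J_2(2)$ for large $R$. In between, pairs need not be the first collisions to become visible: every order $\ell$ is the unique minimizer in \eqref{eq:kappa} for some channel and rate (Proposition~\ref{prop:shape}).

Third, we show that measuring each output does not reduce the problem to a classical one. For the six Pauli eigenstates and $R\ge\log2$, the threshold is $R-\frac12\log\frac43$. For observers who measure the uses one at a time, even adaptively, it is $R-\frac12\log\frac{10}9$ (Proposition~\ref{prop:six}).

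The exact soft covering exponents in \cite{YC,Yas} (classical) and \cite{CGLQ,LQZ} (quantum) concern one use of a known codebook. Closer to \eqref{eq:metric} are uniformity testing by collisions \cite{Pan}, which corresponds to a noiseless channel with uniform prior, and its quantum analogues \cite{CHW,OW}, where unitary invariance reduces the problem to Schur sampling. Classical detection of correlated pairs at unknown positions is the broken sample problem; see \cite{JWX}. The two regimes in our converse, one driven by rare events and one by a second moment, are familiar from sparse mixture detection \cite{DJ}.

Our upper bound uses the interpolation method of \cite{CG} and the mean-zero decomposition from multipartite convex splitting \cite{CGB}. Our lower bound uses the Mosonyi--Ogawa tests \cite{MO} and the Junge--Xu Rosenthal inequality \cite{JX}, which are also the tools of \cite{CGLQ}. The difference is that we face sums over \emph{overlapping} $\ell$-tuples of quantum systems. The natural truncation argument for such sums calls for simultaneous smoothing of overlapping marginals. We avoid it by differentiating an iterated Rosenthal inequality at $p=2$. The derivatives are entropies, and strong subadditivity shows that a single condition controls all of them (Lemma~\ref{lemm:quadratic}).

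Section~\ref{sec:notation} fixes notation. Section~\ref{sec:ach} contains the achievability bound, Section~\ref{sec:exp} the exact exponent, and Section~\ref{sec:sc} the strong converse. Section~\ref{sec:threshold} examines the threshold, and Section~\ref{sec:concl} concludes. The Appendix derives the form of the Rosenthal inequality that we need.

\section{Notation and Information Quantities}\label{sec:notation}

Logarithms are natural, $[k]=\{1,\dots,k\}$, $\|\cdot\|_p$ is the Schatten norm, and $1/p+1/p'=1$. A \emph{test} is an operator $0\le T\le\mathbf 1$. The channel $\Sym$ averages over all permutations of the systems on which it acts. We restrict the output space $\cH$ to the support of $\rho$, so that $\rho$ is invertible.

For an operator $X$ on $\cH^{\ten j}$, with $\sigma=\rho^{\ten j}$, put
\[
\|X\|_{p,\rho}:=\big\|\sigma^{-\frac1{2p'}}X\sigma^{-\frac1{2p'}}\big\|_p .
\]
The sandwiched R\'enyi divergence \cite{MDS,WWY} of a state $\omega$ from $\sigma$ is $D_\alpha^*(\omega\|\sigma)=\alpha'\log\|\omega\|_{\alpha,\rho}$ for $\alpha>1$, and $D_1^*=D$ is the relative entropy. It is additive, obeys data processing, and is continuous and non-decreasing in $\alpha\geq 1$. We use three further facts.
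\begin{enumerate}
\item[(F1)] We have $\|X\|_1=\|X\|_{1,\rho}\le\|X\|_{p,\rho}$. These norms form a complex interpolation scale \cite{Kos,Bei}. Thus the Riesz--Thorin theorem applies to them, and $u\mapsto\log\|X\|_{1/u,\rho}$ is convex on $(0,1]$.
\item[(F2)] For a test $T$, data processing gives $\Tr[\omega T]\le\|\omega\|_{\alpha,\rho}\Tr[\sigma T]^{1/\alpha'}$.
\item[(F3)] Let $r>0$ and $a=\sup_{\alpha>1}\frac1{\alpha'}(r-D_\alpha^*(\omega\|\sigma))$. For each $\delta>0$ there are tests with $\Tr[\sigma^{\ten n}T_n]\le\e^{-n(r+\delta/2)}$ and $\Tr[\omega^{\ten n}T_n]\ge\e^{-n(a+2\delta)}$ for all large $n$. This is \cite[Theorem IV.10]{MO} at rate $r+\delta$.
\end{enumerate}

At order two, \eqref{eq:J} becomes
\begin{equation}\label{eq:K}
J_2(\ell)=\log\E\big[K(x,x')^\ell\big],\qquad K(x,x'):=\Tr\big[\rho_x\rho^{-1/2}\rho_{x'}\rho^{-1/2}\big]\ge0,
\end{equation}
where $x,x'$ are independent with law $p_X$, and $\E K=1$.

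\begin{lemm}\label{lemm:basic}
We have $J_\alpha(2)>0$ for $\alpha\geq1$, and $J_2(\ell)$ is strictly increasing in $\ell\ge1$. The minimum in \eqref{eq:kappa} is attained, and $R/2\le\kappa^*(R)<R$. For $0<\kappa<\kappa^*(R)$ the infimum in \eqref{eq:E} is attained and positive, and it tends to $0$ as $\kappa\uparrow\kappa^*(R)$.
\end{lemm}

\begin{proof}
The trace of $\omega_2-\rho^{\ten2}$ against the swap operator is $\E\Tr[(\rho_x-\rho)^2]>0$, so $J_\alpha(2)>0$. By \eqref{eq:K}, $J_2$ is convex in $\ell$ with $J_2(1)=0<J_2(2)$, hence strictly increasing.

Positivity of $J_\alpha(2)$ gives $\kappa_2<R$, while $\alpha=1$ gives $\kappa_\ell\ge(1-1/\ell)R$. This proves the claims on $\kappa^*$. Finally, $\sE_\ell$ is continuous in $\kappa$, has the sign of $\kappa_\ell-\kappa$, and is at least $\ell(R-\kappa)-R$. The claims on $\sE$ follow.
\end{proof}

\section{Achievability}\label{sec:ach}

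Write $\Gamma:=\E_\cC[(\rho^\cC)^{\ten k}]$. For $m\ge j\ge2$ put
\[
h_j:=\E_{x\sim p_X}\big[(\rho_x-\rho)^{\ten j}\big],\qquad
\Theta_j^m:=\Sym\big(h_j\ten\rho^{\ten(m-j)}\big),\qquad
c_j:=\binom kjM^{1-j}.
\]
The number $c_j$ is the expected number of $j$-element sets of uses that share an index. We write $h_S$ for $h_{|S|}$ placed on a set $S$ of systems. Since $\E[\rho_x-\rho]=0$,
\begin{equation}\label{eq:hoeffding}
\omega_\ell-\rho^{\ten\ell}=\sum_{S\subseteq[\ell],\,|S|\ge2}h_S\ten\rho^{\ten([\ell]\setminus S)} .
\end{equation}
The next theorem bounds the error and also identifies its leading part.

\begin{theo}[One-shot achievability and first-order expansion]\label{theo:oneshot}
Let $1\le k\le M$, and put
\[
\beta_j:=\min_{\alpha\in[1,2]}k^{j/\alpha}M^{1-j}\e^{\frac{\alpha-1}{\alpha}J_\alpha(j)},\qquad
W:=\sum_{j\ge2}\frac{4^j}{\sqrt{j!}}\,\beta_j,\qquad
\eta:=\Big(\frac{16k}{M}\Big)^{k/4}.
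\]
Then $\varepsilon(M,k)\le W+\eta$, and
\begin{equation}\label{eq:expansion}
\Big\|\Gamma-\rho^{\ten k}-\sum_{j=2}^kc_j\Theta_j^k\Big\|_1\le W^2+(k+2)\eta .
\end{equation}
\end{theo}

A use whose index occurs only once is an exact, independent copy of $\rho$. The idea is to hide the collisions among these uses, one collision at a time. The cost of hiding one collision is given by the following symmetric version of the estimates in \cite{CG,CGB}.

\begin{lemm}\label{lemm:inter}
For $\alpha\in[1,2]$, we have $\|\Theta_j^m\|_1\le2^j\binom mj^{-1/\alpha'}\|\omega_j\|_{\alpha,\rho}$.
\end{lemm}

\begin{proof}
Let $P(X)=X-\Tr[X]\rho$, and define
\[
\Phi(X)=\binom mj^{-1}\sum_{S\subseteq[m],\,|S|=j}(P^{\ten j}X)_S\ten\rho^{\ten([m]\setminus S)} .
\]
Then $\Phi(\omega_j)=\Theta_j^m$. The map $P$ is a difference of two channels, so $\Phi$ has norm at most $2^j$ for $p=1$.

In the inner product of $\|\cdot\|_{2,\rho}$, the state $\rho$ is a unit vector and $\langle\rho,X\rangle=\Tr X$. Thus $P$ is the orthogonal projection onto the complement of $\rho$, and the summands of $\Phi(X)$ are orthogonal. So $\Phi$ has norm at most $\binom mj^{-1/2}$ for $p=2$. Now apply (F1) with interpolation parameter $2/\alpha'$.
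\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:oneshot}]
Let $s=\lfloor k/4\rfloor$ and $v_j=\|\Theta_j^{j+s}\|_1$. Since $\binom{j+s}j\ge(k/4)^j/j!$, Lemma~\ref{lemm:inter} gives
\[
c_jv_j\le2^j4^{j/\alpha'}(j!)^{-1/\alpha}\,k^{j/\alpha}M^{1-j}\|\omega_j\|_{\alpha,\rho}.
\]
As $1/\alpha'\le\frac12\le1/\alpha$, we obtain $c_jv_j\le 4^j\beta_j/\sqrt{j!}$, and so $\sum_jc_jv_j\le W$.

The $k$ indices are independent and uniform on $[M]$. They partition $[k]$ into blocks of equal index. Given the indices, the output averaged over $\cC$ is $\Omega=\bigotimes_b\omega_b$, where $\omega_b$ is $\omega_{|b|}$ on the block $b$. Hence $\Gamma=\E\Sym(\Omega)$.

Call the partition \emph{good} if it has at least $k/2$ singletons. If it is not good, more than $k/4$ uses repeat an earlier index. Each use does so with conditional probability at most $k/M$. The partition therefore fails to be good with probability at most $2^k(k/M)^{k/4}=\eta$.

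Let $b_1,\dots,b_r$ be the blocks of size at least two, and let $g_i=\omega_{b_i}-\rho^{\ten b_i}$. We suppress factors $\rho$ on all systems not shown. Telescoping once, and then again, gives
\begin{align}
\Omega-\rho^{\ten k}&=\sum_i\omega_{b_1}\ten\cdots\ten\omega_{b_{i-1}}\ten g_i\label{eq:tel1}\\
&=\sum_ig_i+\sum_{i'<i}\omega_{b_1}\ten\cdots\ten\omega_{b_{i'-1}}\ten g_{i'}\ten g_i .\label{eq:tel2}
\end{align}
Call $S\subseteq[k]$ a \emph{collision} if $|S|\ge2$ and $S$ lies in one block. By \eqref{eq:hoeffding}, the right side of \eqref{eq:tel1} has one term $h_S\ten(\text{a state})$ for each collision $S$, and in this term every singleton is in state $\rho$.

Suppose the partition is good. Applying $\Sym$ to such a term gives the same result if we first symmetrize $S$ together with $s$ singletons. The result therefore has trace norm at most $v_{|S|}$. A given set $S$ with $|S|\geq 2$ is a collision with probability $M^{1-|S|}$. Hence $2\varepsilon(M,k)\le\sum_jc_jv_j+2\eta$, which proves the first claim.

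The double sum in \eqref{eq:tel2} has one term $h_{S'}\ten h_S\ten(\text{a state})$ for each pair of collisions in different blocks. On a good partition we use two disjoint sets of $s$ singletons, and the symmetrized term has norm at most $v_{|S'|}v_{|S|}$. Disjoint sets are collisions independently, so these terms contribute at most $W^2$ in expectation. On any partition, the double sum has norm at most $2+2r\le k+2$. Finally, $\E\Sym(\sum_ig_i)=\sum_jc_j\Theta_j^k$. This proves \eqref{eq:expansion}.
\end{proof}

\subsection{Random I.I.D.\ Codebook}

We now take the $n$-fold channel, with $M=\lceil\e^{nR}\rceil$ and $k=\lfloor\e^{n\kappa}\rfloor$. Whenever $n$ is present, a ``system'' is one use and consists of $n$ letters. The symbols $\Gamma,h_j,\Theta_j^m,\beta_j,W$ then refer to the $n$-fold channel, while $\rho,\omega_\ell,J_\alpha(\ell)$ keep their single-letter meaning.

\begin{prop}[$n$-shot achievability]\label{prop:ach}
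For $0<\kappa<\kappa^*(R)$ and every $n$,
\[
\varepsilon_n(R,\kappa)\le C_0\,\e^{-n\sE(R,\kappa)}+\eta,\qquad C_0:=\sum_{j\ge2}4^j/\sqrt{j!},
\]
and $\eta$ is doubly exponentially small in $n$.
\end{prop}

\begin{proof}
The collision states of the $n$-fold channel are $\omega_j^{\ten n}$. By additivity, $\beta_j\le\e^{-n\sE_j(R,\kappa)}$, so $W\le C_0\e^{-n\sE(R,\kappa)}$. The claim on $\eta$ follows from $0<\kappa<R$.
\end{proof}

\section{Exact Error Exponent}\label{sec:exp}

We prove a slightly stronger converse, which Section~\ref{sec:sc} will need. Let $\Lambda_t$ be the channel that keeps a use with probability $t$ and otherwise replaces it by the target state. Put
\[
\tilde\varepsilon_n(R,\kappa):=\tfrac12\big\|\Lambda_{1/2}^{\ten k}(\Gamma)-\rho^{\ten nk}\big\|_1\le\varepsilon_n(R,\kappa).
\]

\begin{theo}[Exact exponent]\label{theo:exponent}
For $0<\kappa<\kappa^*(R)$,
\[
\lim_{n\to\infty}-\tfrac1n\log\varepsilon_n(R,\kappa)=\lim_{n\to\infty}-\tfrac1n\log\tilde\varepsilon_n(R,\kappa)=\sE(R,\kappa).
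\]
\end{theo}

In view of \eqref{eq:expansion}, we need lower bounds on the visibility of a single hidden collision. The first is a one-shot bound, in which the observer looks for one suspicious tuple.

\begin{lemm}\label{lemm:scan}
Let $k\ge\ell$, and let $T$ be a test on $\cH^{\ten\ell}$ with $((\ell+1)k)^\ell\Tr[\rho^{\ten\ell}T]\le1$. Then
\[
\tfrac12\big\|\Sym(\omega_\ell\ten\rho^{\ten(k-\ell)})-\rho^{\ten k}\big\|_1\ge\tfrac16\Tr[\omega_\ell T]-\tfrac1k .
\]
\end{lemm}

\begin{proof}
We may assume that $T$ is permutation invariant. Let
\[
U_m=\sum_{S\subseteq[m],\,|S|=\ell}T_S,\qquad f(u)=\frac u{1+u},\qquad a_m=\Tr[\rho^{\ten m}f(U_m)]\in[0,1].
\]
The $k$ differences $a_{k+(i+1)\ell}-a_{k+i\ell}$, $0\le i<k$, sum to at most $1$. So there is $m\in[k,(\ell+1)k]$ with $a_{m+\ell}-a_m\le1/k$.

We have $U_{m+\ell}\ge U_m\ten\mathbf1+\mathbf1\ten T$, and $f$ is operator monotone. In the state $\rho^{\ten m}\ten\omega_\ell$, the two commuting summands are independent random variables $u\ge0$ and $t\in[0,1]$, with $\E u\le1$. Therefore
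\[
\Tr\big[(\rho^{\ten m}\ten\omega_\ell)f(U_{m+\ell})\big]\ge\E f(u+t)\ge a_m+\E\frac{t}{(1+u)(2+u)}\ge a_m+\tfrac16\Tr[\omega_\ell T],
\]
where the last step is Jensen's inequality. Since $f(U_{m+\ell})$ is a permutation-invariant test, the distance on $m+\ell$ systems is at least $\frac16\Tr[\omega_\ell T]-\frac1k$. The distance on $k$ systems is no smaller, because appending copies of $\rho$ and symmetrizing is a channel.
\end{proof}

The second bound covers the regime where no single tuple stands out. Fix $\ell$, and define the single-letter operators
\begin{equation}\label{eq:theta}
\sigma:=\rho^{\ten\ell},\qquad y_p:=\sigma^{-\frac1{2p'}}\omega_\ell\,\sigma^{-\frac1{2p'}},\qquad\theta:=y_2^2/\Tr[y_2^2].
\end{equation}
Let $H$ denote the von Neumann entropy. The function $(Y,p)\mapsto\Tr|Y|^p$ is continuously differentiable for $p>1$. For a smooth nonzero matrix function $Y(u)$, the chain rule gives
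\begin{equation}\label{eq:derivative}
\frac{\mathrm d}{\mathrm du}\log\|Y(u)\|_{1/u}=H\Big(\frac{YY^*}{\|Y\|_2^2}\Big)+\frac{\operatorname{Re}\Tr[Y^*Y']}{\|Y\|_2^2}\qquad\text{at }u=\tfrac12 .
\end{equation}

\begin{lemm}\label{lemm:quadratic}
Let $\ell\ge2$ and $k=\lfloor\e^{n\kappa}\rfloor$. If $D(\theta\|\sigma)\le\ell\kappa$, then
\[
\liminf_{n\to\infty}\tfrac1n\log\|\Theta_\ell^k\|_1\ge-\tfrac12\big(\ell\kappa-J_2(\ell)\big).
\]
\end{lemm}

\begin{proof}
\emph{Step 1: decoupling.} Choose $\ell$ disjoint groups of $m=\lfloor k/\ell\rfloor$ uses. On their union, let $Z$ be the sum of $h_S$, padded with target states, over all sets $S$ with one element in each group.

Let $\mathcal R_i$ be the channel that resets group $i$ to the target state. It fixes a padded $h_S$ if $S$ misses the group, and annihilates it otherwise. Applying $\prod_i(\id-\mathcal R_i)$ and discarding the remaining uses thus maps $\binom k\ell\Theta_\ell^k$ to $Z$. Hence $\|Z\|_1\le2^\ell k^\ell\|\Theta_\ell^k\|_1$, and it suffices to show that
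\begin{equation}\label{eq:goal}
\liminf_n\tfrac1n\log\|Z\|_1\ge G_0:=\tfrac12\big(\ell\kappa+J_2(\ell)\big).
\end{equation}

\emph{Step 2: the norm at $p=2$.} Put $N_n(u)=\frac1n\log\|Z\|_{1/u,\rho^{\ten n}}$. By orthogonality, $\|Z\|_{2,\rho^{\ten n}}=m^{\ell/2}\|h_\ell\|_{2,\rho^{\ten n}}$. Expanding $h_\ell$ into collision states gives
\[
\|h_\ell-\omega_\ell^{\ten n}\|_{2,\rho^{\ten n}}\le2^\ell\e^{nJ_2(\ell-1)/2}.
\]
Since $J_2(\ell-1)<J_2(\ell)$, we get $N_n(\frac12)\to G_0$.

\emph{Step 3: the norm at $p>2$.} Let $u=1/p<\frac12$. In the notation of the Appendix, taken with the state $\rho^{\ten n}$, we have $\|Z\|_{p,\rho^{\ten n}}=\|\Sigma_m^{\ten\ell}(y_p^{\ten n})\|_p$. Lemma~\ref{lemm:rosenthal} bounds this by $3^\ell$ terms, one for each partition $\pi=(S,S_{\rm c},S_{\rm r})$ of $[\ell]$. The maps $F_{\pi,p}$ in these terms respect tensor powers. Hence
\begin{equation}\label{eq:Gpi}
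\limsup_nN_n(u)\le\max_\pi G_\pi(u),\qquad G_\pi(u):=\kappa\Big(|S|u+\frac{\ell-|S|}2\Big)+\log\|F_{\pi,p}(y_p)\|_p .
\end{equation}
The single-letter matrix $F_{\pi,p}(y_p)$ is a rearrangement of the entries of
\begin{equation}\label{eq:Yu}
\big(\rho^{\ten S_{\rm r}}\big)^{\frac12-u}\,\sigma^{\frac{u-1}2}\omega_\ell\,\sigma^{\frac{u-1}2}\,\big(\rho^{\ten S_{\rm c}}\big)^{\frac12-u}.
\end{equation}
In particular, $G_\pi(\frac12)=G_0$ for every $\pi$.

\emph{Step 4: every $G_\pi'(\frac12)$ is nonnegative.} Regard $y_2/\|y_2\|_2$ as a unit vector $\xi$ on systems $B_1B_1'\cdots B_\ell B_\ell'$, where $B_i$ carries the $i$th row index and $B_i'$ the $i$th column index. Its marginal on $B_1\cdots B_\ell$ is $\theta$. Put $A=B_{S_{\rm c}}B'_{S_{\rm c}}$.

The rows of $F_{\pi,2}(y_2)$ are indexed by $B_SA$, so the first term in \eqref{eq:derivative} is $H(B_SA)_\xi$. By \eqref{eq:Yu}, the second term is
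\[
\Tr\big[\theta\big(\log\sigma-\log\rho^{\ten S_{\rm r}}-\log\rho^{\ten S_{\rm c}}\big)\big]=\Tr\big[\theta_S\log\rho^{\ten S}\big].
\]
Thus
\begin{equation}\label{eq:Gprime}
G_\pi'(\tfrac12)=|S|\kappa+H(B_SA)_\xi+\Tr\big[\theta_S\log\rho^{\ten S}\big].
\end{equation}

Since $y_2$ is Hermitian, exchanging every $B_i$ with $B_i'$ turns $\xi$ into its complex conjugate. So $H(B_SA)=H(B_S'A)$ and $H(B_S)=H(B_S')$. Strong subadditivity \cite{LR}, in its weak monotonicity form, states that
\[
H(B_SA)+H(B_S'A)\ge H(B_S)+H(B_S').
\]
Hence $H(B_SA)_\xi\ge H(\theta_S)$.

The state $\theta$ is permutation invariant. By strong subadditivity again, $H(\theta_S)$ is a concave function of $|S|$ that vanishes at $0$. So $H(\theta_S)\ge\frac{|S|}\ell H(\theta)$. Inserting both bounds in \eqref{eq:Gprime} gives
\[
G_\pi'(\tfrac12)\ge\frac{|S|}{\ell}\big(\ell\kappa-D(\theta\|\sigma)\big)\ge0 .
\]

\emph{Step 5: extrapolation to $p=1$.} By \eqref{eq:Gpi} and Step 4, $\limsup_nN_n(\frac12-\delta)\le G_0+o(\delta)$ as $\delta\downarrow0$. The function $N_n$ is convex by (F1), so
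\[
N_n(1)\ge N_n(\tfrac12)+\frac{N_n(\frac12)-N_n(\frac12-\delta)}{2\delta}.
\]
Letting $n\to\infty$ and then $\delta\downarrow0$ proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:exponent}]
Write $\sE=\sE(R,\kappa)>0$, and let $\ell$ attain the infimum in \eqref{eq:E}. By Proposition~\ref{prop:ach}, it is enough to prove $\tilde\varepsilon_n\ge\e^{-n\sE-o(n)}$.

We first separate the orders in \eqref{eq:expansion}. Fix $L\ge\ell$ with $(L+1)(R-\kappa)-R>2\sE$. For large $n$,
\[
\sum_{j>L}c_j\|\Theta_j^k\|_1\le M\sum_{j>L}(2k/M)^j\le\e^{-2n\sE}.
\]
We have $\Lambda_t^{\ten k}\Theta_j^k=t^j\Theta_j^k$, and $\Lambda_t=\Lambda_{2t}\circ\Lambda_{1/2}$ for $0\le t\le\frac12$. For these $t$, \eqref{eq:expansion} therefore gives
\[
\Big\|\sum_{j=2}^Lt^jc_j\Theta_j^k\Big\|_1\le2\tilde\varepsilon_n+O(\e^{-2n\sE}).
\]
Evaluate at $t=i/2L$ for $1\le i\le L$ and invert the Vandermonde matrix. We obtain a constant $C$, independent of $n$, such that
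\begin{equation}\label{eq:separate}
c_j\|\Theta_j^k\|_1\le C\big(\tilde\varepsilon_n+\e^{-2n\sE}\big),\qquad2\le j\le L.
\end{equation}
It remains to show that $\max_{2\le j\le\ell}c_j\|\Theta_j^k\|_1\ge\e^{-n\sE-o(n)}$.

Put
\[
\phi_j(s)=sj\kappa-\log\|\omega_j\|_{1/(1-s),\rho},\qquad a_j=\max_{s\in[0,1/2]}\phi_j(s).
\]
Then $\sE_j=(j-1)R-j\kappa+a_j$, and so $c_\ell\,\e^{-na_\ell}=\e^{-n\sE+o(n)}$. Since $J_\alpha(2)>0$, we have $a_2<\kappa$. Since $\sE_\ell\le\sE_2$, it follows that
\begin{equation}\label{eq:slack}
a_\ell\le a_2-(\ell-2)(R-\kappa)<\kappa .
\end{equation}
By (F1), $\phi_\ell$ is concave on $[0,1)$. By \eqref{eq:derivative}, $\phi_\ell'(\frac12)=\ell\kappa-D(\theta\|\sigma)$.

If $\phi_\ell'(\frac12)\ge0$, then $a_\ell=\phi_\ell(\frac12)=\frac12(\ell\kappa-J_2(\ell))$, and Lemma~\ref{lemm:quadratic} finishes the proof.

If $\phi_\ell'(\frac12)<0$, then $a_\ell$ is the supremum of $\phi_\ell$ over all of $[0,1)$. By \eqref{eq:slack} we may take $\delta>0$ with $a_\ell+2\delta<\kappa$. For large $n$, the tests from (F3) with $r=\ell\kappa$ satisfy the hypothesis of Lemma~\ref{lemm:scan} for the $n$-fold channel. That lemma and \eqref{eq:hoeffding} give
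\[
\sum_{j=2}^\ell\binom\ell j\|\Theta_j^k\|_1\ge\tfrac13\e^{-n(a_\ell+2\delta)}-\tfrac2k\ge\tfrac14\e^{-n(a_\ell+2\delta)}
\]
for large $n$. Since $k\le M$, we have $c_j\ge c_\ell$ for $j\le\ell$. Multiplying by $c_\ell$ and letting $\delta\downarrow0$ finishes the proof.
\end{proof}

\section{Strong Converse}\label{sec:sc}

\begin{theo}[Exponential strong converse]\label{theo:sc}
If $\kappa>\kappa^*(R)$, there is $c>0$ such that $\varepsilon_n(R,\kappa)\ge1-\e^{-cn}$ for all large $n$.
\end{theo}

Just below the threshold, Theorem~\ref{theo:exponent} supplies a test whose bias has an arbitrarily small exponent. We amplify this bias by repetition. All repetitions share one codebook, so we must rule out that the bias comes from rare codebooks. The following one-shot estimate does this.

\begin{lemm}\label{lemm:variance}
Let $k\le M$, and suppose that $\beta_j\le1$ for all $j\ge2$. For a permutation-invariant test $T$ on $\cH^{\ten k}$, put $b(\cC)=\Tr[T(\frac12\rho^\cC+\frac12\rho)^{\ten k}]$. Then $\Var b(\cC)\le C_1k/M$, where $C_1$ is a universal constant.
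\end{lemm}

\begin{proof}
Let $\Delta=\rho_{x(1)}-\rho$ and $\tau=\frac12\rho^\cC+\frac12\rho-\frac1{2M}\Delta$. Then $\tau$ is a state that does not depend on $x(1)$, and $\tau\ge\rho/2$. Put $b_1=\Tr[T\tau^{\ten k}]$. By the Efron--Stein inequality \cite{ES} and symmetry, $\Var b\le M\,\E(b-b_1)^2$. We bound this expectation conditionally on $\tau$.

Let $\mathcal E_i(Y)=\Tr_i[\tau_iY]\ten\mathbf1_i$. These maps are commuting orthogonal projections for the inner product $\Tr[\tau^{\ten k}X^*Y]$. Let
\[
T_j=\prod_{i\le j}(\id-\mathcal E_i)\prod_{i>j}\mathcal E_i\,(T),
\]
viewed as a Hermitian operator on $j$ systems. Then $\|T_j\|_\infty\le2^j$. By symmetry and Bessel's inequality, $\binom kj\Tr[\tau^{\ten j}T_j^2]\le1$. Hence
\begin{equation}\label{eq:bessel}
\Tr[\rho^{\ten j}T_j^2]\le2^j\binom kj^{-1}.
\end{equation}
Since $\Tr\Delta=0$, the binomial expansion gives
\begin{equation}\label{eq:binomial}
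b-b_1=\sum_{j=1}^k\binom kj(2M)^{-j}\Tr[\Delta^{\ten j}T_j].
\end{equation}

For $j=1$, we have $\E(\Tr[\Delta T_1])^2\le\Tr[\rho T_1^2]\le2/k$. So the first term of \eqref{eq:binomial} has $L_2$ norm at most $\sqrt k/M$.

For $j\ge2$, write $\Delta^{\ten j}$ as a signed sum of the $2^j$ states $\rho_{x(1)}^{\ten S}\ten\rho^{\ten([j]\setminus S)}$. For each of them and each $\alpha\in[1,2]$,
\[
\E\big(\Tr[(\rho_{x(1)}^{\ten S}\ten\rho^{\ten([j]\setminus S)})T_j]\big)^2\le\Tr[(\omega_S\ten\rho^{\ten([j]\setminus S)})T_j^2]\le4^j\binom kj^{-1/\alpha'}\|\omega_j\|_{\alpha,\rho}.
\]
The last step uses (F2) for the test $4^{-j}T_j^2$, the bound \eqref{eq:bessel}, and data processing. The $j$th term of \eqref{eq:binomial} therefore has $L_2$ norm at most
\[
2^j\Big[\binom kjM^{-j}\Big]^{1/2}\Big[\frac{\beta_j}M\Big]^{1/2}\le\frac{2^j}{\sqrt{j!}}\cdot\frac{\sqrt k}M .
\]
Summing over $j$ proves the lemma.
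\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:sc}]
Write $\kappa^*=\kappa^*(R)$. By Lemma~\ref{lemm:basic}, we can choose $\kappa_0\in(0,\kappa^*)$ with
\[
2\sE(R,\kappa_0)<\min\{R-\kappa^*,\,\kappa-\kappa^*\}.
\]
Let $k_0=\lfloor\e^{n\kappa_0}\rfloor$ and $\gamma=\tilde\varepsilon_n(R,\kappa_0)$. Let $T$ be the Holevo--Helstrom projection on $k_0$ uses that attains $\gamma$. It is permutation invariant. With $b$ as in Lemma~\ref{lemm:variance} and $b_0=\Tr[T\rho^{\ten nk_0}]$, we have $\E b=b_0+\gamma$. The lemma applies to $k_0$ uses, since $\beta_j\le\e^{-n\sE(R,\kappa_0)}$.

Form $N=\lfloor k/k_0\rfloor$ disjoint batches of $k_0$ uses. Apply $\Lambda_{1/2}$ to every use and measure $T$ on every batch. Declare ``codebook'' if the fraction of accepting batches exceeds $b_0+\gamma/3$.

For the true source, the outcomes are independent with mean $b_0$. Given $\cC$, they are independent with mean $b(\cC)$. Three applications of Chebyshev's inequality bound the sum of the two error probabilities, and give
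\[
1-\varepsilon_n(R,\kappa)\le\frac9{\gamma^2}\Big(\frac1{2N}+\frac{C_1k_0}M\Big).
\]
By Theorem~\ref{theo:exponent} and the choice of $\kappa_0$, the right side decays exponentially.
\end{proof}

\section{Analysis of the Threshold}\label{sec:threshold}

We first describe which collision order is decisive, and then show the effect of quantum memory.

\begin{prop}[The decisive order]\label{prop:shape}
Let $\lambda=-\log\min_xp_X(x)$.
\begin{enumerate}
\item[(a)] $\kappa^*(R)=R/2$ if and only if $R\le D(\omega_2\|\rho\ten\rho)$.
\item[(b)] If $R\ge2\lambda$, then $\kappa^*(R)=R-\frac12J_2(2)$.
\item[(c)] For every $\ell\ge2$ there are a channel, a prior and a rate for which $\ell$ is the unique minimizer in \eqref{eq:kappa}.
\end{enumerate}
\end{prop}

An observer \emph{without quantum memory} measures the $k$ uses one after another. Each measurement is an arbitrary POVM on the $n$ letters of that use, and may depend on the earlier outcomes. Let $\varepsilon_n^{\to}(R,\kappa)$ be the largest total variation distance between the two outcome distributions that such an observer can obtain.

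\begin{prop}[The six-state channel]\label{prop:six}
Let $p_X$ be uniform on the six Pauli eigenstates of a qubit. Then
\[
\kappa^*(R)=\max\big\{\tfrac R2,\ R-\tfrac12\log\tfrac43\big\}.
\]
If $R\ge\log2$, then $\varepsilon_n^\to(R,\kappa)$ tends to $0$ for $\kappa<R-\frac12\log\frac{10}9$, and to $1$ for $\kappa>R-\frac12\log\frac{10}9$.
\end{prop}

Both proofs use the following observation. By (F1), the function $\alpha\mapsto(\alpha-1)J_\alpha(2)$ is convex on $[1,\infty)$. If $\omega_2\le\e^R\rho^{\ten2}$, it is bounded by $(\alpha-1)R$, so its slopes are at most $R$. Hence
\begin{equation}\label{eq:pair}
\omega_2\le\e^R\rho^{\ten2}\quad\Longrightarrow\quad\kappa_2(R)=R-\tfrac12J_2(2).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:shape}]
(a) We have $\kappa_\ell\ge2R/3$ for $\ell\ge3$, and $2\kappa_2=R+\max_\alpha(\alpha-1)(R-J_\alpha(2))$. This maximum vanishes exactly when $R\le J_1(2)$.

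(b) Since $\rho_x\le\e^\lambda\rho$, the hypothesis of \eqref{eq:pair} holds. Also $K\le\e^\lambda$ in \eqref{eq:K}, so $J_2(\ell)\le(\ell-1)\lambda$. For $\ell\ge3$, this gives $\kappa_\ell\ge\frac23(2R-\lambda)\ge R>\kappa_2$.

(c) Part (a) covers $\ell=2$. For $\ell\ge3$, let the input be a uniform non-vertical line in $\mathbb F_q^2$, and let the output be a uniform point on that line. For $j\geq 2$, the ratio $\omega_j/\rho^{\ten j}$ equals $q^{j-1}$ on constant tuples, which have $\omega_j$-probability $q^{1-j}$. It equals $q^{j-2}$ on the rest of the support. Thus
\[
\e^{(\alpha-1)J_\alpha(j)}=q^{(\alpha-1)(j-2)}\big(1-q^{1-j}+q^{\alpha-j}\big),
\]
and the last factor lies in $[1,2]$ for $\alpha\in[1,2]$. For $R=r\log q$ with $0<r<1$, it follows that
\[
\frac{\kappa_j(R)}{\log q}\longrightarrow\max\Big\{r-\frac rj,\ 2r-1+\frac{2(1-r)}j\Big\}\qquad(q\to\infty),
\]
uniformly in $j$. The first entry is strictly increasing in $j$, and the second is strictly decreasing. For $r=\frac{\ell-2}{\ell-1}$ they coincide at $j=\ell$. So $\ell$ is the unique minimizer for large $q$.
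\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:six}]
Here $\rho=\mathbf1/2$, and $\omega_2$ is maximally mixed on the symmetric subspace. So $J_\alpha(2)=\log\frac43$ for all $\alpha$, and $\kappa_2$ equals the stated formula.

By \eqref{eq:K}, $J_2(\ell)=\log(\frac23+\frac{2^\ell}6)\le(\ell-2)\log2$ for $\ell\ge3$. Taking $\alpha=1$ and $\alpha=2$ in \eqref{eq:kappa} gives
\begin{equation}\label{eq:six}
R-\kappa_\ell\le\frac{\min\{R,\,(\ell-2)(\log2-R)\}}\ell\le\frac{(\ell-2)\log2}{\ell(\ell-1)}\le\frac{\log2}6<\frac12\log\frac43 .
\end{equation}
As $\kappa_\ell\ge R/2$ as well, we conclude that $\kappa^*=\kappa_2$.

Now let $R\ge\log2$. Measuring every qubit in the computational basis yields a classical channel whose collision state $\omega_2$ has entries $\frac14(1\pm\frac13)$. By \eqref{eq:pair}, its value of $\kappa_2$ is $R-\frac12\log\frac{10}9$. Theorem~\ref{theo:sc} shows that $\varepsilon_n^\to\to1$ above this value.

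For the other direction, let $\|X\|_\to\le\|X\|_1$ be the largest $\ell_1$ norm of the outcome vector that an observer without quantum memory obtains from $X$. Inserting further uses that are in a mixture of product states does not increase this norm, since the observer can simulate them. Collision states are such mixtures. The argument following \eqref{eq:tel1} therefore gives
\[
2\varepsilon_n^\to\le c_2\|\Theta_2^m\|_\to+\sum_{j\ge3}\frac{4^j\beta_j}{\sqrt{j!}}+2\eta,\qquad m=2+\lfloor k/4\rfloor .
\]
The first inequality in \eqref{eq:six} shows that $\kappa_j\ge R$ for $j\ge3$. So the last two terms vanish asymptotically for $0<\kappa<R$.

To bound the first term, fix a strategy on $m$ uses. Let $\tau_i$ be the POVM element observed at step $i$, normalized to unit trace. We have $h_2=4^{-n}\sum_{Q\ne\mathbf1}3^{-|Q|}Q\ten Q$, where $Q$ runs over Pauli strings and $|Q|$ is the weight. The outcome vector of $\Theta_2^m$, divided by the outcome law of the true source, is thus
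\[
\binom m2^{-1}\sum_{i<j}\Tr[A_i\tau_j],\qquad A_i:=\sum_{Q\ne\mathbf1}3^{-|Q|}\Tr[\tau_iQ]\,Q .
\]
Let $S\subseteq[n]$ contain each site independently with probability $\frac19$. Then
\[
2^{-n}\Tr[A_i^2]\le\sum_Q9^{-|Q|}\Tr[\tau_iQ]^2=\E_S\Big[2^{|S|}\Tr\big[(\tau_i)_S^2\big]\Big]\le\big(\tfrac{10}9\big)^n .
\]
Under the true source, $\tau_j$ has conditional mean $2^{-n}\mathbf1$ given the past. So the $A_j$ are martingale differences, and so are the numbers $\Tr[Y_j\tau_j]$, where $Y_j=\sum_{i<j}A_i$ is traceless. Moreover,
\[
\E\big(\Tr[Y_j\tau_j]\big)^2\le\E\Tr[Y_j^2\tau_j]=2^{-n}\E\Tr[Y_j^2]\le(j-1)\big(\tfrac{10}9\big)^n.
\]
Summing over $j$ and using the Cauchy--Schwarz inequality gives $\|\Theta_2^m\|_\to\le\binom m2^{-1/2}(\frac{10}9)^{n/2}$. Hence $c_2\|\Theta_2^m\|_\to=O\big(\frac kM(\frac{10}9)^{n/2}\big)$, which vanishes for $\kappa<R-\frac12\log\frac{10}9$.
\end{proof}

Separations between observers with and without quantum memory are known for other testing problems \cite{BCL,CCHL}. The likelihood-ratio argument above is in the spirit of those works.

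\section{Conclusions}\label{sec:concl}

A secret i.i.d.\ codebook of rate $R$ imitates the output of a finite-dimensional c-q channel for $\e^{n\kappa^*(R)+o(n)}$ uses. Below this number we found the exact error exponent, and above it we proved an exponential strong converse. For a known codebook, the error is governed by the correlation between input and output. For a secret one, it is governed by the correlation among several outputs of the same input, and collisions of any order can be the first to show.

We have not determined the behavior at $\kappa=\kappa^*(R)$, nor the exact speed in the strong converse. Theorem~\ref{theo:oneshot} also applies to constant composition codebooks. Their target state is not a product, however, and we do not have a single-letter threshold for them.

\section*{Appendix: An Iterated Rosenthal Inequality}

Let $\rho$ be an invertible state on $\cH$, let $2\le p<\infty$, and fix an orthonormal basis of $\cH$. For an operator $y$ on $\cH$, define the linear maps
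\begin{gather*}
y^\circ=y-\Tr[\rho^{1/p'}y]\,\rho^{1/p},\qquad
\Sigma_m(y)=\sum_{i=1}^m(\rho^{1/p})^{\ten(i-1)}\ten y^\circ\ten(\rho^{1/p})^{\ten(m-i)},\\
\col(y)=\sum_{a,b}\langle a|y\rho^{\frac12-\frac1p}|b\rangle\,|a\rangle|b\rangle,\qquad
\row(y)=\sum_{a,b}\langle a|\rho^{\frac12-\frac1p}y|b\rangle\,\langle a|\langle b| .
\end{gather*}
We let these maps act on the last tensor factor of an operator $y$ on $\mathcal K\ten\cH$, with $\mathcal K$ finite-dimensional. We also write $e_q(y)=\Tr_\cH[(\mathbf1\ten\rho^{1/q'})y]$.

We use the noncommutative Rosenthal inequality of Junge and Xu \cite[Theorem 2.1]{JX}; see \cite[Lemma 6]{CGLQ} for a matrix formulation. Apply it to the $m$ tensor factors of $\mathcal K\ten\cH^{\ten m}$, which are independent over $\mathcal B(\mathcal K)$ for the conditional expectation defined by $\rho^{\ten m}$. In this case it states that
\begin{equation}\label{eq:JX}
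\|\Sigma_m(y)\|_p\le K_p\max\Big\{m^{1/p}\|y^\circ\|_p,\ m^{1/2}\|e_{p/2}(y^{\circ*}y^\circ)\|_{p/2}^{1/2},\ m^{1/2}\|e_{p/2}(y^\circ y^{\circ*})\|_{p/2}^{1/2}\Big\},\tag{A.1}
\end{equation}
where $K_p$ depends only on $p$. Padding with zeros extends \eqref{eq:JX} to operators that are rectangular in the first factor.

\begin{lemm}\label{lemm:rosenthal}
For a partition $\pi=(S,S_{\rm c},S_{\rm r})$ of $[\ell]$ into three possibly empty sets, let $F_{\pi,p}=\id^{\ten S}\ten\col^{\ten S_{\rm c}}\ten\row^{\ten S_{\rm r}}$. Then every operator $y$ on $\cH^{\ten\ell}$ satisfies
\[
\|\Sigma_m^{\ten\ell}(y)\|_p\le(2K_p)^\ell\sum_\pi m^{\frac{|S|}p+\frac{\ell-|S|}2}\,\|F_{\pi,p}(y)\|_p .
\]
\end{lemm}

\begin{proof}
We first simplify \eqref{eq:JX}. Write $y=y^\circ+z$ with $z=e_p(y)\ten\rho^{1/p}$. The map $e_p$ is a contraction in $p$-norm, being adjoint to the $p'$-norm isometry $a\mapsto a\ten\rho^{1/p'}$. So $\|y^\circ\|_p\le2\|y\|_p$.

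Next, $e_{p/2}(z^*y^\circ)=e_p(y)^*e_p(y^\circ)=0$. Therefore
\[
e_{p/2}(y^{\circ*}y^\circ)\le e_{p/2}(y^*y)=\col(y)^*\col(y).
\]
In the same way, $e_{p/2}(y^\circ y^{\circ*})\le\row(y)\row(y)^*$. Hence
\[
\|\Sigma_m(y)\|_p\le2K_p\big(m^{1/p}\|y\|_p+m^{1/2}\|\col(y)\|_p+m^{1/2}\|\row(y)\|_p\big).
\]
Apply this to the $\ell$ factors in turn, each time absorbing the other factors into $\mathcal K$. Maps on different factors commute, so the resulting $3^\ell$ terms are those in the statement.
\end{proof}

\end{document}
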